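# Guided Diffusion Follows the Moreau Envelope: Sharp Product-of-Experts Bounds under Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding the gradient of an objective to a reverse diffusion is a common way to optimize over a feasible set known only through samples. Kong et al. (2025) bounded the output density of this process above and below by a product of experts. Their expert contains the unknown output density, and their proof needs an almost-sure hypothesis that they leave unverified. We prove two-sided bounds with an explicit Boltzmann expert and constants independent of the temperature, under hypotheses on the objective and the data alone. The data may be singular and the constraints may be active. The energy of the expert is the Moreau envelope of the objective. For three classes of data we find the curvature needed for these bounds: the thresholds are $1/2$, $1$ and $2$, and none can be lowered. For objectives with many wells, we prove local bounds and show that the earlier growth rate at a minimizer is correct at small curvature and impossible at large curvature. Finally, evaluating the gradient at the denoised point replaces the envelope by the objective itself, which gives a warm start for the intended target at every temperature.

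## 1 Introduction

In many design problems, examples of feasible solutions are plentiful while a description of the feasible set is missing. A diffusion model trained on these examples identifies their support (Pidstrigach, 2022). Minimizing an objective $h$ over that support can then be recast as sampling from the data density $p_0$ multiplied by a Boltzmann factor $e^{-\beta h}$.

Kong et al. (2025) developed this approach. Their sampler runs a diffusion guided by $\nabla h$ and passes the result to Langevin dynamics. Their Theorem 1 states that the output density $p_0^\beta$ of the first stage satisfies

$$
p_0^\beta(x)\asymp p_0(x)\exp\Big[\log(\beta_0)\,\big\{\Delta h(x)+\langle\nabla\log p_0^\beta(x),\nabla h(x)\rangle\big\}\Big],\tag{1}
$$

where $\beta_0$ is the last inverse temperature and $\asymp$ denotes equality up to constant factors.

However, (1) does not tell us how good this initialization is. The unknown density appears on both sides. The constants come from an almost-sure bound on a path integral of its score (their Assumption 2), which they do not verify and conjecture can be relaxed. Any conclusion as $\beta_0\to\infty$ also needs those constants to be uniform in $\beta_0$. Later work gives Feynman–Kac formulas for the bias of guidance (Porteous et al., 2026) and convergence rates for denoiser-based optimizers (Kharitenko et al., 2025; Zhang et al., 2026). To our knowledge, no earlier result compares the output of this process pointwise with a Boltzmann law, uniformly in the temperature, for non-Gaussian data.

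We obtain such a comparison by writing the output as a mixture of Gaussian posteriors of the data and proving exponential moment bounds for their random center.

Our contributions are as follows. (1) We prove explicit two-sided bounds that are uniform in $\beta_0$, with sharp curvature thresholds. At large curvature they hold if and only if the data are doubling at the optimum. (2) For general objectives, we remove the almost-sure hypothesis at fixed temperature, prove uniform local bounds, and correct the growth rate that (1) predicts at minimizers. (3) We show that guidance through the denoiser gives the same bounds for the true product of experts, even when constraints are active.

## 2 Background

**Problem definition.** The data law $\mu$ is a probability measure on $\mathbb R^d$ whose compact support $K$ is the feasible set. It need not have a density. Throughout, $h\in C^2(\mathbb R^d)$ has bounded Hessian. Positive constants $c,C$ may depend on the problem, but not on $\beta_0$ unless we say so.

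**Product of experts.** For a continuous energy $\phi$ on $K$, let $\pi^\phi_\lambda(dx)\propto e^{-\lambda\phi(x)}\mu(dx)$. We say that a family of measures $\nu_{\beta_0}$ satisfies *Boltzmann bounds with energy $\phi$* if there are $C$ and $0<c_1<c_2$ such that

$$
C^{-1}\,\pi^\phi_{c_2\beta_0}\le\nu_{\beta_0}\le C\,\pi^\phi_{c_1\beta_0}\qquad\text{for all }\beta_0\ge1.\tag{2}
$$

The upper bound is the warm-start condition of the mixing-time literature (Lovász and Simonovits, 1993). The *Moreau envelope* of $h$ (Moreau, 1965) is

$$
h_\kappa(x)=\inf_y\Big\{h(y)+\frac{|x-y|^2}{2\kappa}\Big\}.
$$

**Classes of data.** Put $v_\phi(\varepsilon)=\mu\{\phi\le\min_K\phi+\varepsilon\}$, and write $v_y$ when $\phi=\frac12|\cdot-y|^2$.

- The data are *convex* if $K$ is convex and $\mu$ has a density on $K$, with respect to volume in its affine hull, that is bounded above and away from zero.
- The data are *regular at $y^\star$* if there are $c,N>0$ such that $v_y(\varepsilon)\ge c(\varepsilon/r)^Nv_{y^\star}(r)$ whenever $0<\varepsilon\le r\le1$ and $|y-y^\star|^2\le r$.
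- The data are *doubling for $\phi$* if $v_\phi(2\varepsilon)\le Cv_\phi(\varepsilon)$ for all $\varepsilon>0$.

The last condition concerns only the mass near the optimum. We reserve the term *doubling measure* for the usual condition $\mu(\mathrm B(x,2r))\le C\mu(\mathrm B(x,r))$ for all $x\in K$ and $r>0$.

**Guided diffusion.** The forward process is $dX_\tau=-\gamma(\tau)X_\tau\,d\tau+g(\tau)\,dW_\tau$ on $[0,1]$, with $X_0\sim\mu$. The functions $\gamma$ and $g>0$ are Lipschitz. Let $p_\tau$ be the density of $X_\tau$, and let $\alpha_\tau=\exp(-\int_0^\tau\gamma)$. With $\tau=1-t$, the warm-up process of Kong et al. is

$$
dY_t=\big[\gamma(\tau)Y_t+g(\tau)^2\nabla\log p_\tau(Y_t)-\beta(\tau)\nabla h(Y_t)\big]dt+g(\tau)\,dW_t,\tag{3}
$$

started from $p_1$ or $\mathcal N(0,\mathrm{Id})$. Unless stated otherwise we use the schedule

$$
\beta(\tau)=\frac{\kappa}{\tau}\,\mathbf 1\{\tau\ge1/\beta_0\},\qquad\kappa>0,\tag{4}
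$$

and $\nu_{\beta_0}$ is the law of $Y_1$. For $\kappa=1$, the last nonzero value of the schedule is $\beta_0$ and $\int_0^1\beta=\log\beta_0$, as in the proof of (1).

## 3 Main Results

We begin at a fixed temperature, then give the uniform bounds and their local versions, and finally remove the bias that they reveal.

### 3.1 Fixed Temperature: Removing the Almost-Sure Hypothesis

Kong et al. assume that the expression in braces in (1) is bounded. For fixed $\beta_0$, their conclusion therefore says exactly that $p_0^\beta\asymp p_0$. This needs no hypothesis on the paths.

**Proposition 1.** *The law of $Y_1$ lies between $C^{-1}\mu$ and $C\mu$ in each of the following cases.*

1. *The schedule is (4), and $\mu$ and $h$ are arbitrary. Here $C$ is locally bounded in $\beta_0$.*
2. *The schedule is any bounded measurable function, $h$ is Lipschitz, and $\mu$ is a doubling measure. Here $C$ depends on the schedule.*

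The proof is in Appendices B and D.

### 3.2 Uniform Bounds: The Expert Is the Moreau Envelope

Under (4), the guidance and the restoring force of the score are both of order $1/\tau$. The process settles at a point $y^\star$, possibly infeasible, where they balance. Once guidance stops, it lands near the projection $x^\star$ of $y^\star$ on $K$.

**Assumption 1.** There are $x^\star\in K$, $y^\star\in\mathbb R^d$, $\rho\in(0,1]$ and $a>0$ such that $x^\star=y^\star+\kappa\nabla h(y^\star)$ and

$$
Q(x):=\tfrac12|x-y^\star|^2-\tfrac12|x^\star-y^\star|^2\ge\tfrac\rho2|x-x^\star|^2\qquad(x\in K).\tag{5}
$$

Moreover, $H(z)=\kappa[h(y^\star+z)-h(y^\star)-\langle\nabla h(y^\star),z\rangle]$ satisfies

$$
\langle\nabla H(z),z\rangle\ge a|z|^2,\qquad|\nabla H(z)|^2\ge2aH(z)\qquad(z\in\mathbb R^d).\tag{6}
$$

Conditions (6) are the restricted secant and Polyak–Łojasiewicz inequalities (Karimi et al., 2016). They do not imply convexity. If $\kappa h$ is $a$-strongly convex, Assumption 1 holds with $\rho=1$ in two basic situations:

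- $K$ is any compact set containing the minimizer of $h$. Take $x^\star=y^\star$ to be that minimizer.
- $K$ is convex. Take $y^\star$ to be the minimizer of $\kappa h+\frac12\operatorname{dist}(\cdot,K)^2$.

Values $\rho<1$ allow active nonconvex constraints.

**Theorem 1.** *Under Assumption 1, the output of (3) satisfies*

$$
C^{-1}\,\pi^{h_\kappa}_{c_2\beta_0}\le\nu_{\beta_0}\le C\,\pi^{h_\kappa}_{c_1\beta_0}\qquad\text{for all }\beta_0\ge1,
$$

*for some $C$ and $0<c_1<c_2$, in each of the following cases.*

| Case | Data | Curvature | Curvature when $\rho=1$ |
|---|---|---|---|
| (a) | convex | $a>1/2$ | $a>1/2$ |
| (b) | regular at $y^\star$ | $\rho(1+a)>2$ | $a>1$ |
| (c) | doubling for $h_\kappa$ | $\rho(1+2a)>5$ | $a>2$ |

*If $y^\star\in K$, the energy $h_\kappa$ may be replaced by $h$. Conversely, the displayed bounds can hold only if the data are doubling for $h_\kappa$.*

The proof is in Appendix D. Regular data include finite data sets, doubling measures on compact manifolds, and all doubling measures when $y^\star\in K$ (Lemma 4). The upper bound gives $\mathbb E|Y_1-x^\star|^2\le C/\beta_0$, where $x^\star$ is the unique minimizer of $h_\kappa$ on $K$.

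**Proposition 2.** *The thresholds in Theorem 1 are sharp. There are instances that satisfy Assumption 1 and the stated condition on the data, but violate the bounds, in case (a) for every $a<1/2$, in case (b) whenever $1<\rho(1+a)<2$, and in case (c) for $\rho=1$ and every $1<a<2$.*

The instances are constructed in Appendix F.

### 3.3 General Objectives: Local Bounds and Growth at Minimizers

We now drop the global conditions (6).

**Theorem 2.** *Suppose that $x^\star=y^\star+\kappa\nabla h(y^\star)\in K$, that (5) holds, and that $\kappa\nabla^2h(y^\star)\succ a\,\mathrm{Id}$. Suppose that one of (a)–(c) holds, with $Q$ in place of $h_\kappa$. For each sufficiently small $\delta>0$ there is $\tau_1>0$ such that, with*

$$
\mathcal E=\big\{|Y_{1-\tau}/\alpha_\tau-y^\star|<\delta\ \text{ for all }\tau\in[1/\beta_0,\tau_1]\big\},
$$

*the measures $\mathbb P(Y_1\in\cdot\,,\ \mathcal E)$ satisfy (2) with energy $Q$ for all large $\beta_0$. In particular, the lower bound holds for $\nu_{\beta_0}$ itself.*

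At interior minimizers we can also go below the curvature threshold.

**Theorem 3.** *Let $x^\star$ be a local minimizer of $h$. Suppose that, near $x^\star$, $\nabla^2h$ is Lipschitz and $\mu$ has a positive Lipschitz density on $\mathbb R^d$. Let $a_1,\dots,a_d$ be the eigenvalues of $\kappa\nabla^2h(x^\star)$, and let $\ell$ of them equal $1/2$. For $\beta_0\ge2$, the output density satisfies*

$$
c\,\beta_0^{\sum_i\min(a_i,1/2)}(\log\beta_0)^{-\ell/2}\le p_0^\beta(x^\star)\le C\beta_0^{d/2}.
$$

*If all $a_i<1/2$, then $p_0^\beta(x^\star)\asymp\beta_0^{\kappa\Delta h(x^\star)}$. If all $a_i>1/2$, then $p_0^\beta(x^\star)\asymp\beta_0^{d/2}$.*

The proofs are in Appendices D and E. For $\kappa=1$, a uniform version of (1) predicts $p_0^\beta(x^\star)\asymp\beta_0^{\Delta h(x^\star)}$. Theorem 3 proves this without the almost-sure hypothesis when all eigenvalues are below $1/2$. It also shows that (1) cannot hold with uniform constants when $\Delta h(x^\star)>d/2$. The divergence of $p_0^\beta(x^\star)$, which Kong et al. deduce from (1), holds whenever $\Delta h(x^\star)>0$.

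### 3.4 Denoised Gradient: A Warm Start for the True Target

When constraints are active, $h$ and $h_\kappa$ can have different minimizers on $K$. To correct this, replace $\nabla h(Y_t)$ in (3) by $\nabla h(\hat x_\tau(Y_t))$, where $\hat x_\tau(y)=\mathbb E[X_0\mid X_\tau=y]$. The denoiser $\hat x_\tau$ is computed from the score, and no Jacobian is needed. Taking the gradient at the denoised point is a known device (He et al., 2024); our contribution is the following guarantee.

**Theorem 4.** *Suppose that, for some $x^\star\in K$ and $a>1/2$,*

$$
\kappa\langle\nabla h(x),x-x^\star\rangle\ge a|x-x^\star|^2\qquad(x\in\operatorname{conv}K),\tag{7}
$$

*and that the data are regular at $x^\star-\kappa\nabla h(x^\star)$. Then the output of the modified process satisfies Boltzmann bounds with energy $h$.*

The proof is in Appendix D. For large $\kappa$, the hypotheses cover every strongly convex objective on convex data. They also cover every linear objective with a unique minimizer on a finite set. Choosing $\beta_0=\lambda/c_1$ gives a $C$-warm start for $\pi_\lambda^h$, with one constant $C$ for all $\lambda\ge c_1$.

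## 4 Related Work

**Output laws of guided diffusion.** The closest result is Theorem 1 of Kong et al. (2025). Porteous et al. (2026) express the density ratio between diffusion posterior sampling and its target as a path expectation, and also treat guidance that stops early. Dandapanthula and Boffi (2026) compute the bias of plug-in guidance in Gaussian models. Pidstrigach (2022), Chidambaram et al. (2024) and Cao et al. (2026) study the support of the output under perturbed drifts or class guidance.

**Optimization with denoisers.** Guo et al. (2024) analyze gradient guidance with linear scores. Kharitenko et al. (2025) prove approximate stationarity on manifolds. Zhang et al. (2026) prove convergence rates for a deterministic guided update on linear, convex and manifold supports. In case (a) we use, and reprove, their estimate comparing the denoiser with the projection. These papers control iterates, means or objective values. Our bounds control the probability of every measurable set.

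**Sampling from tilted laws.** Accurate posterior sampling from a score oracle is intractable in general, under cryptographic assumptions (Gupta et al., 2024). Moitra et al. (2026) separate tractable and hard quadratic rewards. We ask only for a constant-factor comparison, obtained from one guided trajectory.

**Tools.** The posterior process below is a drifted stochastic localization (Eldan, 2013; Montanari, 2023). That a quadratic penalty produces a Moreau envelope is classical; see Bauschke et al. (2005). The threshold $1/2$ is the analogue of the one for stochastic approximation with step size $1/n$ (Chung, 1954; Fabian, 1968). The Lyapunov function in case (b) is in the spirit of absolute stability theory (Popov, 1961).

## 5 Examples

Both examples use $\kappa=1$ and uniform data.

**A convex problem with a biased limit.** Let $K=[-1,1]\times[-1,0]$ and $h(x)=\frac12\langle x-e_2,A(x-e_2)\rangle$, with $e_2=(0,1)$ and $A=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. The envelope $h_1$ has the same form with matrix $A(\mathrm{Id}+A)^{-1}=\frac18\left(\begin{smallmatrix}5&1\\1&5\end{smallmatrix}\right)$. On $K$, $h$ is minimized at $(1/2,0)$ and $h_1$ at $(1/5,0)$. Since $a=1$, Theorem 1 shows that the output of (3) converges to $(1/5,0)$. By Theorem 4, the modified process converges to $(1/2,0)$.

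**An infeasible well selects the worst feasible point.** Let $K=[-1/2,1]$ and let $h(x)=x^2(x-3)^2$ on $[-1,4]$, extended with bounded second derivative. The equation $y+h'(y)=1$ has a root $y^\star\in(2.8,3)$, where $h''>11$. By Theorem 2, every neighborhood of $x^\star=1$ keeps a positive share of the output as $\beta_0\to\infty$. This point *maximizes* $h$ on $K$. Divergence of the density at feasible minimizers therefore does not imply concentration on them, and Theorem 1 needs some global hypothesis on $h$.

## 6 Conclusion

Under the conditions of Theorem 1, gradient-guided diffusion is comparable, uniformly in the temperature, to an explicit product of experts whose energy is the Moreau envelope. The curvature required depends on the regularity of the data. Taking the gradient at the denoised point recovers the original objective and supplies the warm start that a subsequent Langevin stage calls for.

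# Appendix

## A Limitations and Future Work

(i) *Idealized dynamics.* As in the theorem of Kong et al., the score is exact and time is continuous. We do not track how the constants depend on the dimension. (ii) *Schedules.* The results that are uniform in $\beta_0$ concern schedule (4). (iii) *Remaining cases.* We do not treat equality in the thresholds of Theorem 1, or sharpness of (c) for $\rho<1$. In Theorem 3, matching bounds are proved only when all eigenvalues lie strictly on one side of $1/2$.

## B The Warm-up Stage in Logarithmic Time

Let $s_\tau=\int_0^\tau g^2/\alpha^2$. Then $X_\tau/\alpha_\tau$ is $X_0$ plus independent Gaussian noise of covariance $s_\tau\mathrm{Id}$. Put

$$
\lambda=1/s_\tau,\qquad u=\log\lambda\in[u_0,\infty),\qquad y_u=Y_{1-\tau}/\alpha_\tau.
$$

Let $\mu_{\lambda,y}(dx)=k(x)\mu(dx)\propto e^{-\lambda|x-y|^2/2}\mu(dx)$ be the posterior law, and let $m$ be its mean. Since $\nabla\log p_\tau(\alpha_\tau y)=(m-y)/(\alpha_\tau s_\tau)$ and $du=(s'_\tau/s_\tau)\,dt$, equation (3) becomes

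$$
dy_u=(m-y_u+b_u)\,du+\lambda^{-1/2}dW_u,\qquad b_u=-\frac{s_\tau\beta(\tau)}{s'_\tau\alpha_\tau}\nabla h(\alpha_\tau y_u),\tag{8}
$$

for a new Brownian motion $W$.

For schedule (4), we define $y_u$ for all $u$ by leaving $\beta(\tau)=\kappa/\tau$ switched on. We have $\tau\asymp1/\lambda$, $\alpha_\tau=1+O(\tau)$ and $s_\tau/(\tau s'_\tau)=1+O(\tau)$. Hence

$$
|b_u+\kappa\nabla h(y_u)|\le C(1+|y_u|)/\lambda.\tag{9}
$$

For the process of Theorem 4, the corresponding bound is $|b_u+\kappa\nabla h(m)|\le C/\lambda$.

The Jacobian of $m$ is $\lambda\operatorname{Cov}(\mu_{\lambda,y})$, so on bounded intervals of $u$ the drift is globally Lipschitz in $y$. By Grönwall's inequality, $y_u$ has Gaussian tails, locally uniformly in $u$. By Girsanov's theorem, its law is equivalent to Lebesgue measure.

After guidance stops, (3) is the equation of the time reversal of $X$ (Haussmann and Pardoux, 1986). Given the state at that moment, its endpoint therefore has the posterior law. Thus

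$$
\frac{d\nu_{\beta_0}}{d\mu}(x)=\mathbb E\,k(x),\qquad\text{evaluated at }y=y_u\text{ and }\lambda=1/s_{1/\beta_0}\asymp\beta_0.\tag{10}
$$

**Proof of Proposition 1, part 1.** Compactness of $K$ gives $|\log k(x)|\le C\lambda(1+|y|)$ on $K$. The Gaussian tails of $y_u$ and Jensen's inequality bound (10) above and below, locally uniformly in $\beta_0$. ∎

The same argument applies to the modified process, and shows that (10) is continuous in $x$. It therefore suffices to prove Theorems 1, 3 and 4 for large $\beta_0$.

## C Doubling and Posterior Estimates

**Lemma 1.** *Let $\phi$ be continuous with $\min_K\phi=0$, and let $Z(\lambda)=\int e^{-\lambda\phi}d\mu$. The data are doubling for $\phi$ if and only if $\sup_{\lambda>0}Z(\lambda/2)/Z(\lambda)<\infty$. In that case*

$$
Z(\lambda)\asymp v_\phi(1/\lambda),\qquad\lambda\int\phi\,d\pi_\lambda^\phi\le C,
$$

*with constants depending only on the doubling constant. If some family satisfies (2), the data are doubling for $\phi$.*

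*Proof.* We always have $e^{-1}v_\phi(1/\lambda)\le Z(\lambda)=\int_0^\infty e^{-r}v_\phi(r/\lambda)\,dr$. Doubling bounds $v_\phi(r/\lambda)/v_\phi(1/\lambda)$ by a polynomial in $r$. This gives $Z(\lambda)\asymp v_\phi(1/\lambda)$ and bounds $Z(\lambda/2)/Z(\lambda)$. By Jensen's inequality, $\frac\lambda2\int\phi\,d\pi^\phi_\lambda\le\log(Z(\lambda/2)/Z(\lambda))$.

Conversely, suppose $Z(\lambda/2)\le DZ(\lambda)$, and put $L=2\log(2D)$. From $Z(\lambda)\le v_\phi(L/\lambda)+e^{-L/2}Z(\lambda/2)$ we get $Z(\lambda)\le2v_\phi(L/\lambda)$. Hence

$$
v_\phi(2\varepsilon)\le eZ(1/(2\varepsilon))\le CZ(L/\varepsilon)\le2Cv_\phi(\varepsilon).
$$

Finally, (2) implies $\pi^\phi_{c_2\beta_0}\le C^2\pi^\phi_{c_1\beta_0}$. Comparing the continuous densities at a minimizer gives $Z(c_1\beta_0)\le C^2Z(c_2\beta_0)$. Since $c_1<c_2$, iteration bounds $Z(\lambda/2)/Z(\lambda)$ for large $\lambda$. The ratio is clearly bounded for the remaining $\lambda$. ∎

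In the rest of this section, $x^\star\in K$ and $y^\star$ are any points satisfying (5), and $Z$ is the partition function of $Q$. We write

$$
n=x^\star-y^\star,\quad w=x-x^\star,\quad z=y-y^\star,\quad\xi=\sqrt\lambda\,z,\quad M=\sqrt\lambda\,(m-x^\star).
$$

A bar denotes the average under $\mu_{\lambda,y}$. Then $Q=\langle n,w\rangle+\frac12|w|^2$, and

$$
Z(\lambda)k(x)=e^{\lambda\langle w,z\rangle-\lambda Q(x)-\Psi},\qquad\Psi=\log\int e^{\lambda\langle w,z\rangle}d\pi^Q_\lambda.\tag{11}
$$

By (5) and Young's inequality,

$$
\lambda|\langle w,z\rangle|\le\eta\lambda Q(x)+\frac{|\xi|^2}{2\rho\eta}\qquad(x\in K,\ \eta>0).\tag{12}
$$

Let $p$ be a nearest point of $K$ to $y$, and put

$$
Q_y(x)=\tfrac12|x-y|^2-\tfrac12|p-y|^2=\langle p-y,x-p\rangle+\tfrac12|x-p|^2.
$$

**Lemma 2.** *Suppose the data are doubling for $Q$. For all $\lambda>0$, $y\in\mathbb R^d$ and $\varepsilon>0$,*

$$
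-C|\xi|\le\Psi\le|\xi|^2/\rho+C,\qquad\tfrac\rho2|M|^2\le\lambda\bar Q\le C(1+|\xi|^2),\tag{13}
$$

$$
\lambda\bar Q\le\langle M,\xi\rangle+\varepsilon|\xi|^2+C_\varepsilon,\qquad\langle M,\xi\rangle\le(2/\rho+\varepsilon)|\xi|^2+C_\varepsilon.\tag{14}
$$

*The constants depend only on $\rho$, the doubling constant, and $\varepsilon$ where indicated.*

*Proof.* Lemma 1 and (5) give $\lambda\int|w|^2d\pi_\lambda^Q\le C$. Jensen's inequality then gives the lower bound on $\Psi$. The upper bound follows from (12) with $\eta=1/2$ and Lemma 1. The inequality $\frac\rho2|M|^2\le\lambda\bar Q$ follows from (5).

For $\delta\in(0,1)$,

$$
0\le\mathrm{KL}(\mu_{\lambda,y}\,\|\,\pi^Q_{\delta\lambda})=\langle M,\xi\rangle-(1-\delta)\lambda\bar Q-\Psi+\log\frac{Z(\delta\lambda)}{Z(\lambda)}.
$$

Thus $(1-\delta)\lambda\bar Q\le\langle M,\xi\rangle+C|\xi|+C_\delta$. Averaging (12) gives $\langle M,\xi\rangle\le\frac12\lambda\bar Q+|\xi|^2/\rho$. Taking $\delta=1/4$ completes (13). Taking $\delta$ small and bounding $\delta\lambda\bar Q$ by (13) gives the first part of (14). Substituting it into the averaged form of (12) gives the second. ∎

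**Lemma 3.** *Suppose the data are doubling for $Q$, and let $\theta>1/(2\rho)$. For $\lambda\ge1$, $x\in K$ and all $y$,*

$$
C^{-1}e^{-2\lambda Q(x)-C|\xi|^2}\le Z(\lambda)k(x)\le Ce^{-c\lambda Q(x)+\theta|\xi|^2},\tag{15}
$$

*where the constants may depend on $\theta$. Data that are regular at $y^\star$ are doubling for $Q$, and for them (15) holds with every $\theta>0$.*

*Proof.* Insert (12) and (13) into (11). Use $\eta=1$ for the lower bound. For the upper bound, choose $\eta<1$ with $1/(2\rho\eta)<\theta$.

Now suppose the data are regular at $y^\star$. Taking $y=y^\star$ in the definition gives doubling. We claim that $Z(\lambda)k(x)\le C_\varepsilon e^{\varepsilon|\xi|^2}$ for every $\varepsilon>0$. Note that $1/k(x)\ge\int e^{-\lambda Q_y}d\mu$.

If $|z|\le1$, regularity with $r=\max(1/\lambda,|z|^2)$ gives

$$
\int e^{-\lambda Q_y}d\mu\ge e^{-1}v_y(1/\lambda)\ge c(1+|\xi|^2)^{-N}Z(\lambda).
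$$

If $|z|>1$, then for a small $\delta=\delta(\varepsilon)$ we have $Q_y\le\delta(|z|+|n|+1)\le\varepsilon|z|^2$ on $K\cap\mathrm B(p,\delta)$. Compactness gives $\inf_{x\in K}\mu(\mathrm B(x,\delta))>0$, and $Z\le1$. This proves the claim.

Take the geometric mean of the claim, with weight $1-\varepsilon$, and the upper bound in (15) for $\theta=1/\rho$, with weight $\varepsilon$. The resulting coefficient of $|\xi|^2$ is at most $\varepsilon(1+1/\rho)$, which is arbitrarily small. ∎

**Lemma 4.** *Under (5), the data are regular at $y^\star$ in each of these cases: (i) $K$ is finite; (ii) the data are convex; (iii) $\mu$ is a doubling measure and $y^\star\in K$; (iv) $\mu$ is a doubling measure and $K$ is a compact $C^2$ submanifold without boundary. Convex data are also doubling for all continuous convex energies, with a common constant.*

*Proof.* In case (i), $v_y$ is at least the mass of the lightest atom.

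In case (ii), let $\phi$ be convex with minimum zero. Shrinking $\{\phi\le r\}$ toward a minimizer by the factor $\varepsilon/r$ maps it into $\{\phi\le\varepsilon\}$. So $v_\phi(\varepsilon)\ge c(\varepsilon/r)^dv_\phi(r)$, which proves the last assertion. By (12), $Q_y\le2Q+|z|^2/\rho$. Hence $v_{y^\star}(r)\le v_y(Cr)$ when $|z|^2\le r$, and regularity follows by taking $\phi=Q_y$.

In cases (iii) and (iv), $Q(p)\le\langle p-x^\star,z\rangle$ gives $|p-x^\star|\le2|z|/\rho$. Hence $K\cap\{Q\le r\}\subset\mathrm B(p,C\sqrt r)$. In case (iii), $|p-y|\le\sqrt r$, so $Q_y\le\varepsilon$ on $\mathrm B(p,\varepsilon/(2\sqrt r))$. In case (iv), $p-y$ is a bounded normal vector at $p$, so $Q_y(x)\le C|x-p|^2$ on $K$. Thus $Q_y\le\varepsilon$ on $K\cap\mathrm B(p,c\sqrt\varepsilon)$. The doubling of balls centered at $p$ finishes both cases. ∎

## D End Distribution of the Warm-up Stage

By Lemma 3, it remains to bound an exponential moment of $\xi_u=\sqrt\lambda(y_u-y^\star)$. Put $F=\sqrt\lambda(b_u+n)$. Equation (8) gives

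$$
d\xi=(M-\tfrac12\xi+F)\,du+dW,\qquad d(\lambda z)=\sqrt\lambda\,[(M+F)\,du+dW].\tag{16}
$$

Consider $\Psi+\log Z=\log\int e^{\langle w,\lambda z\rangle-\lambda Q}d\mu$ as a function of $(\lambda z,\lambda)$. Its gradient in the first variable is $\bar w$, its Laplacian is $\overline{|w|^2}-|\bar w|^2$, and its derivative in the second variable is $-\bar Q$. Itô's formula yields

$$
d\Psi=\big[\tfrac12|M|^2+\langle M,F\rangle-\lambda\langle n,\bar w\rangle+I_\lambda\big]du+\langle M,dW\rangle,\tag{17}
$$

where $I_\lambda=-\frac{d}{du}\log Z=\lambda\int Q\,d\pi^Q_\lambda$. By Lemma 1, $I_\lambda$ is bounded when the data are doubling for $Q$.

**Lemma 5.** *Let $V\ge1$ satisfy $dV=D\,du+\langle\sigma,dW\rangle$ for $u\ge u_1$, where $D\le C-\omega_1V$ and $|\sigma|^2\le\omega_2V$ for some $\omega_1,\omega_2>0$. Suppose $\mathbb Ee^{\theta_0V_{u_1}}<\infty$ for some $\theta_0>0$. Then $\limsup_{u\to\infty}\mathbb Ee^{\theta V_u}<\infty$ for every $0<\theta<2\omega_1/\omega_2$.*

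*Proof.* We may assume $\theta_0\le\theta$. Put $\eta=\frac12(\omega_1-\theta\omega_2/2)$ and $\theta_u=\min(\theta,\theta_0e^{\eta(u-u_1)})$. The drift of $e^{\theta_uV}$ is at most

$$
\theta_ue^{\theta_uV}(C-\eta V)\le C'-e^{\theta_uV}.
$$

So $e^u(e^{\theta_uV}-C')$ is a local supermartingale, bounded below on bounded intervals. Fatou's lemma gives $\mathbb Ee^{\theta_uV_u}\le C'+\mathbb Ee^{\theta_0V_{u_1}}$, and $\theta_u=\theta$ for large $u$. ∎

**Proposition 3.** *Suppose the data are doubling for $Q$, and that we are in one of the following settings:*

1. *Assumption 1 holds, the data are convex, and $a>1/2$.*
2. *Assumption 1 holds and $\rho(1+a)>2$.*
3. *Assumption 1 holds and $\rho(1+2a)>5$.*
4. *The process is that of Theorem 4, $y^\star=x^\star-\kappa\nabla h(x^\star)$, and (5) and (7) hold with $a>1/2$.*

*Then some function $V\asymp1+|\xi|^2$ of $(u,y_u)$ satisfies the hypotheses of Lemma 5 for all large $u_1$. Consequently $\limsup_u\mathbb Ee^{\theta|\xi_u|^2}<\infty$ for some $\theta>0$. In setting 3 we can take $\theta>1/(2\rho)$.*

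*Proof.* We write $\mathcal R$ for any term that, for each $\varepsilon>0$, is at most $\varepsilon|\xi|^2+C_\varepsilon$ after some deterministic time. The initial exponential moment in Lemma 5 follows from the Gaussian tails of $y_{u_1}$.

In settings 1–3, put $G=\sqrt\lambda\,\nabla H(z)$. By (9), $|F+G|\le C\lambda^{-1/2}(1+|\xi|)$. By (6) and the bound on the Hessian,

$$
\langle G,\xi\rangle\ge a|\xi|^2,\qquad a|\xi|\le|G|\le C|\xi|,\qquad\tfrac a2|\xi|^2\le\lambda H\le\frac{|G|^2}{2a}.\tag{18}
$$

Also $|M|\le C(1+|\xi|)$ by (13). Itô's formula gives

$$
d(\tfrac12|\xi|^2)=\big[\langle M-G,\xi\rangle-\tfrac12|\xi|^2+\mathcal R\big]du+\langle\xi,dW\rangle,\tag{19}
$$

$$
d(\lambda H)=\big[\lambda H+\langle G,M-\xi-G\rangle+\mathcal R\big]du+\langle G,dW\rangle.\tag{20}
$$

*Setting 1.* Take $V=1+\frac12|\xi|^2$. Convexity gives $Q_y(x)\ge\frac12|x-p|^2$ on $K$, and $\mu_{\lambda,y}=\pi_\lambda^{Q_y}$. Lemmas 1 and 4 therefore give $\lambda|m-p|^2\le C$. Projection on $K$ is 1-Lipschitz, so $|M|\le|\xi|+C$. The drift in (19) is at most $-(a-\frac12)|\xi|^2+\mathcal R$.

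*Setting 2.* Put $q=2/\rho-1$, so that $1\le q<a$. Take

$$
V=C_0+\Psi+\lambda H-\tfrac q2|\xi|^2.
$$

For large $C_0$, (13) and (18) give $V\ge1$ and $V\asymp1+|\xi|^2$. The diffusion coefficient is $M+G-q\xi$, whose square is at most $CV$. By (5) and (14),

$$
\tfrac12|M|^2-\lambda\langle n,\bar w\rangle\le\lambda\overline{|w|^2}-\lambda\bar Q\le q\lambda\bar Q\le q\langle M,\xi\rangle+\mathcal R.
$$

Combine this with (17), (19) and (20). The terms containing $M$ cancel, and the drift of $V$ is at most

$$
\lambda H-|G|^2+(q-1)\langle G,\xi\rangle+\tfrac q2|\xi|^2+\mathcal R.
$$

By (18), this is at most

$$
-\Big(1-\frac1{2a}-\frac{q-1}a-\frac q{2a^2}\Big)|G|^2+\mathcal R=-\frac{(a-q)(a+\frac12)}{a^2}|G|^2+\mathcal R\le-(a-q)(a+\tfrac12)|\xi|^2+\mathcal R.
$$

*Setting 3.* Take $V=1+\frac12|\xi|^2$. By (14), the drift in (19) is at most $-(a+\frac12-\frac2\rho)|\xi|^2+\mathcal R$. Lemma 5 with $\omega_2=2$ gives the moment bound for every $\theta<a+\frac12-\frac2\rho$. This number exceeds $1/(2\rho)$ exactly when $\rho(1+2a)>5$.

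*Setting 4.* Now put $G=\sqrt\lambda\,\kappa(\nabla h(m)-\nabla h(x^\star))$. Then $|F+G|\le C\lambda^{-1/2}$, equation (19) still holds, and $|M-G|\le L|M|$ for a constant $L$. Since $m\in\operatorname{conv}K$, (7) bounds the drift of $\Psi$ by

$$
\tfrac12|M|^2-\lambda\kappa\langle\nabla h(m),m-x^\star\rangle+\mathcal R\le-(a-\tfrac12)|M|^2+\mathcal R.
$$

The drift in (19) is at most $L^2|M|^2-\frac14|\xi|^2+\mathcal R$. Take $\eta=(a-\frac12)/L^2$ and $V=C_0+\Psi+\frac\eta2|\xi|^2$. Its drift is at most $-\frac\eta4|\xi|^2+\mathcal R$, and its diffusion coefficient is $M+\eta\xi$. The remaining requirements follow from (13). ∎

**Proof of Theorem 1.** In case (a) we may take $\rho=1$, because $K$ is convex. Thus $\rho(1+a)>1$ in all three cases. Expanding the definition of the envelope gives

$$
\kappa\,[h_\kappa(x)-h_\kappa(x^\star)]=\langle n,w\rangle+\min_z\big\{H(z)+\tfrac12|w-z|^2\big\}.
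$$

Since $H(0)=0$ and $H(z)\ge\frac a2|z|^2$, the minimum lies between $\frac a{2(1+a)}|w|^2$ and $\frac12|w|^2$. By (5),

$$
\Big(1-\frac1{\rho(1+a)}\Big)Q\le\kappa\,[h_\kappa-h_\kappa(x^\star)]\le Q\qquad\text{on }K.\tag{21}
$$

Doubling for $h_\kappa$ is therefore equivalent to doubling for $Q$. It holds in all three cases, by Lemmas 3 and 4.

Take expectations in (15), with $\theta$ from Proposition 3. For the lower bound, restrict to an event $\{|\xi_u|\le C\}$ of probability at least $1/2$. By (10), for large $\beta_0$,

$$
C^{-1}\frac{e^{-2\lambda Q}}{Z(\lambda)}\le\frac{d\nu_{\beta_0}}{d\mu}\le C\frac{e^{-c\lambda Q}}{Z(\lambda)},\qquad\lambda\asymp\beta_0.\tag{22}
$$

Let $\phi$ be any continuous energy with $\phi-\min_K\phi\asymp Q$ on $K$. By Lemma 1, $\int e^{-r\beta_0(\phi-\min_K\phi)}d\mu\asymp Z(\lambda)$ for each fixed $r>0$. So (22) implies (2), with $c_1$ small and $c_2$ large. By (21), this applies to $\phi=h_\kappa$.

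If $y^\star\in K$, then (5) forces $x^\star=y^\star$. In that case $\kappa(h(x)-h(x^\star))=H(w)\asymp Q(x)$, so we may also take $\phi=h$. The converse is the last assertion of Lemma 1. ∎

**Proof of Theorem 2.** Let $T$ be the quadratic Taylor polynomial of $h$ at $y^\star$. Let $\chi$ be a smooth, compactly supported function equal to $1$ on $\mathrm B(0,2)$, and put

$$
\tilde h=T+\chi\big((\cdot-y^\star)/\delta\big)\,(h-T).
$$

The Hessian of the second term tends to zero uniformly as $\delta\to0$. So, for small $\delta$, $\kappa\tilde h$ is $a$-strongly convex and $\tilde h$ satisfies Assumption 1.

From a large time $u_1$, run (8) with $\tilde h$ in place of $h$, using the same state at $u_1$ and the same Brownian motion. Let $\tau_1$ correspond to $u_1$. Since $\alpha_\tau\to1$, the two processes agree until they leave $\mathrm B(y^\star,\delta)$. It therefore suffices to bound $\mathbb E[k(x)\mathbf 1_{\mathcal E}]$ for the new process. The upper bound in (22) follows from Lemma 3 and Proposition 3.

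Let $V$ be given by Proposition 3. Its drift is at most a constant $C$ that does not depend on $u_1$. Thus $e^{-u}(V+C)$ is a nonnegative local supermartingale, and it dominates $c|z_u|^2$. On the event $\{|\xi_{u_1}|\le1\}$, which has positive probability, the maximal inequality gives

$$
\mathbb P\Big(\sup_{u\ge u_1}|z_u|\ge\delta\ \Big|\ \mathcal F_{u_1}\Big)\le Ce^{-u_1}/\delta^2\le\tfrac12
$$

once $u_1$ is large. So $\mathbb P(\mathcal E)\ge c$ uniformly in $\beta_0$. The moment bound then gives $\mathbb P(\mathcal E,\ |\xi_u|\le C)\ge c/2$ for large $C$ and $u$. Lemma 3 gives the lower bound in (22), and we conclude as before. ∎

**Proof of Theorem 4.** Put $y^\star=x^\star-\kappa\nabla h(x^\star)$. For $x\in K$ and $t\in(0,1]$, (7) gives $\kappa\langle\nabla h(x^\star+tw),w\rangle\ge at|w|^2$. Letting $t\to0$ shows $\langle n,w\rangle\ge0$, so (5) holds with $\rho=1$. Integrating in $t$ shows $\kappa(h(x)-h(x^\star))\ge\frac a2|w|^2$.

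The functions $\kappa(h-h(x^\star))$ and $Q$ differ by at most $C|w|^2$, and both are at least $c|w|^2$ on $K$. They are therefore comparable. Lemma 3 and setting 4 of Proposition 3 give (22), which implies (2) with $\phi=h$. ∎

**Proof of Proposition 1, part 2.** Fix $x\in K$ and take $x^\star=y^\star=x$, so that $n=0$ and $\rho=1$. Lemma 2 gives $|M|\le C(1+|\xi|)$ uniformly in $x$, and (8) gives $|F|\le Ce^{-u/2}$. By (11) and (17),

$$
d\log k(x)=-\langle M,dW\rangle-\tfrac12|M|^2du-\langle M,F\rangle\,du.
$$

The first two terms define a change of measure, since $M$ is bounded on bounded intervals. Under the new measure, $d\xi=(-\frac12\xi+F)\,du+d\tilde W$. So $\xi_u$ has Gaussian tails, uniformly in $u$ and $x$. Moreover $\mathbb Ek(x)=\tilde{\mathbb E}e^{J}$, where

$$
|J|\le C(1+|\xi_{u_0}|)+C\int_{u_0}^ue^{-r/2}(1+|\xi_r|)\,dr.
$$

Jensen's inequality, applied to this finite weighted average over times, gives $\tilde{\mathbb E}e^{|J|}\le C$. Hence $C^{-1}\mu\le\mathbb E\mu_{\lambda,y_u}\le C\mu$ for all $u$.

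The guidance in (3) is bounded, so the guided and unguided path laws are equivalent. Thus $y_u\to Y_1\in K$ almost surely, and $\mu_{\lambda,y_u}$ converges weakly to the point mass at $Y_1$. The two inequalities pass to the weak limit. ∎

## E Growth of the Density at a Minimizer

**Proof of Theorem 3.** Take $y^\star=x^\star$ and $A=\kappa\nabla^2h(x^\star)$. Fix $\delta$ such that the local hypotheses hold on $\mathrm B(x^\star,3\delta)$. By (10), $p_0^\beta(x^\star)=p_0(x^\star)\,\mathbb Ek(x^\star)$.

*Reduction.* For $|z|\le\delta$, we have $\int e^{-\lambda|x-y|^2/2}d\mu\asymp\lambda^{-d/2}$. Symmetry of the Gaussian on $\mathrm B(y,\delta)$ and the Lipschitz bound on $p_0$ also give $|m-y|\le C/\lambda$. For $|z|>\delta$, the ball of radius $\delta/2$ around $x^\star+\delta z/|z|$ has mass at least $c$ and lies within distance $|z|-\delta/2$ of $y$. Therefore

$$
k(x^\star)\asymp\lambda^{d/2}e^{-|\xi|^2/2}\quad(|z|\le\delta),\qquad k(x^\star)\le Ce^{-c\lambda}\quad(|z|>\delta).\tag{23}
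$$

We also have $|m-y|\le C|z|^2$ for $|z|>\delta$, and $|\kappa\nabla h(y)-Az|\le C|z|^2$ everywhere. So (16) reads

$$
d\xi=\big[(\tfrac12\mathrm{Id}-A)\xi+R\big]du+dW,\qquad|R|\le Ce^{-u/2}(1+|\xi|^2).
$$

Write $\frac12\mathrm{Id}-A=S-S'$, where $S$ and $S'$ are its positive and negative parts. Then $d/2-\operatorname{tr}S=\sum_i\min(a_i,1/2)$.

*Lower bound.* Under $\tilde{\mathbb P}$, let $d\xi=-(S+S')\xi\,du+d\tilde W$, with the same initial law. Itô's formula gives

$$
d\langle\xi,S\xi\rangle=(\operatorname{tr}S-2|S\xi|^2)\,du+2\langle S\xi,d\tilde W\rangle.
$$

Both drifts are Lipschitz on bounded time intervals, and their difference is $2S\xi+R$. Girsanov's theorem and the last identity give

$$
\log\frac{d\mathbb P}{d\tilde{\mathbb P}}\Big|_{\mathcal F_u}\ge-(u-u_0)\operatorname{tr}S+J_u,
$$

$$
J_u=-\langle\xi_{u_0},S\xi_{u_0}\rangle+\int_{u_0}^u\langle R,d\tilde W\rangle-\int_{u_0}^u\big(2\langle S\xi,R\rangle+\tfrac12|R|^2\big)dr.
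$$

In an eigenbasis of $A$, the process under $\tilde{\mathbb P}$ has $\ell$ Brownian coordinates and $d-\ell$ stable Ornstein–Uhlenbeck coordinates. Its moments grow at most polynomially in $u$. Hence $\tilde{\mathbb E}|J_u|\le C$ and $\tilde{\mathbb E}|J_u-J_{u/2}|\le Ce^{-u/5}$ for large $u$.

With $\tilde{\mathbb P}$-probability at least $1/2$, we have both $J_{u/2}\ge-C$ and $|\xi_{u/2}|\le C\sqrt u$. On that event, the Gaussian transition density gives $\tilde{\mathbb P}(|\xi_u|\le1\mid\mathcal F_{u/2})\ge cu^{-\ell/2}$. The event $|J_u-J_{u/2}|>1$ has probability $o(u^{-\ell/2})$. Therefore

$$
\mathbb P(|\xi_u|\le1)\ge c\,\lambda^{-\operatorname{tr}S}u^{-\ell/2},
$$

and (23) gives the lower bound.

*Upper bounds.* The bound $C\lambda^{d/2}$ is immediate from (23). Suppose all $a_i<1/2$, so that $0\prec S\preceq\frac12\mathrm{Id}$ and $S'=0$. Put $f(\xi)=e^{-\langle\xi,S\xi\rangle}\ge e^{-|\xi|^2/2}$. Its drift is $(-\operatorname{tr}S-2\langle S\xi,R\rangle)f$. Splitting at $|\xi|=\lambda^{1/12}$ gives

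$$
\frac d{du}\mathbb Ef(\xi_u)\le(-\operatorname{tr}S+Ce^{-u/4})\,\mathbb Ef(\xi_u)+C\exp(-ce^{u/6}).
$$

By Grönwall's inequality, $\mathbb Ef(\xi_u)\le C\lambda^{-\operatorname{tr}S}$. Now (23) gives $\mathbb Ek(x^\star)\le C\lambda^{\operatorname{tr}A}$. ∎

## F Sharpness of the Thresholds

**Proof of Proposition 2.**

*Case (a).* Let $\mu$ be uniform on the unit ball, and let $\kappa h=\frac a2|x|^2$ with $a<1/2$. Theorem 3 gives $p_0^\beta(0)\asymp\beta_0^{da}$. The lower bound in Theorem 1 would give $p_0^\beta(0)\ge c\beta_0^{d/2}$.

*Case (b).* Let $d=1$, let $\mu$ be uniform on $\{0,1\}$, and put

$$
x^\star=0,\qquad y^\star=\frac{1-\rho}2,\qquad\kappa h(y)=-y^\star(y-y^\star)+\tfrac a2(y-y^\star)^2.
$$

Assumption 1 holds. Since $\rho(1+a)>1$, (21) shows that $\pi^{h_\kappa}_\lambda(\{1\})\to0$.

Since $\rho(1+a)<2$, the point $y^\circ=y^\star+1/(1+a)$ exceeds $1/2$. Choose $0<\delta<y^\circ-1/2$. On $[y^\circ-\delta,y^\circ+\delta]$, the posterior mean tends uniformly to $1$, so the drift in (8) tends uniformly to $-(1+a)(y-y^\circ)$. After some time $u_1$, it therefore points toward $y^\circ$ whenever $\delta/2\le|y-y^\circ|\le\delta$.

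With positive probability, $|y_{u_1}-y^\circ|<\delta/2$ and $\sup_u|\int_{u_1}^u\lambda^{-1/2}dW|<\delta/4$. On this event the path never leaves the interval. So $\liminf_{\beta_0\to\infty}\nu_{\beta_0}(\{1\})>0$, and the upper bound fails.

*Case (c).* Let $d=1$, $x^\star=y^\star=0$ and $\kappa h=ax^2/2$, with $1<a<2$. For a small $\eta>0$ and $r_j=1/j!$, let

$$
\mu\propto\delta_0+\sum_{j\ge3}\big(2^{-j}\delta_{(2-\eta)r_j}+e^{-j^2}\delta_{r_j}\big).
$$

The atom at $0$ makes the data doubling for $h_\kappa$. The upper bound in Theorem 1 would make $d\nu_{\beta_0}/d\mu$ bounded, uniformly in $\beta_0$. We show that it is unbounded at the light atoms $r_j$.

Put $\lambda_j=j^2/r_j^2$. For $t=\lambda/\lambda_j\in[\eta,1]$, let $\zeta_t=y_u/r_j$. By (8) and (9),

$$
d\zeta_t=\big[m/r_j-(1+a)\zeta_t+o(1)(1+|\zeta_t|)\big]\frac{dt}t+\frac{dW_t}{jt},
$$

where $o(1)\to0$ uniformly as $j\to\infty$. Setting 2 of Proposition 3 applies, so $\zeta_\eta=\xi/(j\sqrt\eta)\to0$ in every $L^p$.

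Let $\psi(t)=\min(t/\eta-1,1)$. Under $\tilde{\mathbb P}$, keep the law of $\zeta_\eta$ and let $d\zeta_t=\psi'(t)\,dt+(jt)^{-1}d\tilde W_t$. Then $\sup_t|\zeta_t-\psi(t)|\to0$ in every $L^p(\tilde{\mathbb P})$. Girsanov's theorem gives

$$
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\frac{j^2}2\,\tilde{\mathbb E}\int_\eta^1\big|t\psi'(t)-m/r_j+(1+a)\zeta_t+o(1)(1+|\zeta_t|)\big|^2dt.
$$

Lemma 2 with $\varepsilon=1$ gives $|M|\le3|\xi|+C$, that is, $|m|/r_j\le3|\zeta_t|+o(1)$. So the integrand is uniformly integrable, and $[\eta,2\eta]$ contributes at most $C\eta+o(1)$ to the expected integral, with $C$ absolute.

For $t\in(2\eta,1]$, we have $\zeta_t\to1$. The posterior weight of an atom $x$ is proportional to $\mu(\{x\})\exp[-tj^2(\zeta_t-x/r_j)^2/2]$. The weights compare as follows.

- The atom $(2-\eta)r_j$ has weight $\exp[-tj^2((1-\eta)^2+o(1))/2]$.
- The atom $r_j$ has weight at most $e^{-j^2}$.
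- The atoms below $r_j$ have $x/r_j=o(1)$, and total weight at most $\exp[-tj^2(1-o(1))/2]$.
- The remaining atoms have $x/r_j\ge j$. Their total weight is at most $e^{-cj^4}$, even after multiplication by $x/r_j$.

Thus $m/r_j\to2-\eta$ in probability, and

$$
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\tfrac{j^2}2\big[(a-1)^2+C\eta+o(1)\big].
$$

Let $\mathcal A=\{|\zeta_1-1|\le\eta\}$. Then $\tilde{\mathbb P}(\mathcal A)\to1$, and the data-processing inequality gives

$$
\log\mathbb P(\mathcal A)\ge-\frac{\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2}{\tilde{\mathbb P}(\mathcal A)}.
$$

On $\mathcal A$, at $\lambda=\lambda_j$ and for large $j$, every atom other than $r_j$ is at distance at least $(1-2\eta)r_j$ from $y_u$. Hence

$$
k(r_j)\ge\frac{e^{-j^2\eta^2/2}}{e^{-j^2}+e^{-j^2(1-2\eta)^2/2}}.
$$

Combining the last three displays gives

$$
\log\mathbb Ek(r_j)\ge\tfrac{j^2}2\big[1-(a-1)^2-C\eta-o(1)\big],
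$$

with $C$ absolute. Since $1<a<2$, the right side tends to infinity for small $\eta$. By (10), the upper bound fails. ∎
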